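\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{A one-variable proof of the empirical risk bounds\\
under extended convexity and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi, Gong and Li bound the excess empirical risk of a model from both sides by
its per-sample gradient norms and the extreme eigenvalues of a structural
matrix. Their argument rests on a duality theory for powers of arbitrary norms.
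We obtain both bounds from one two-sided estimate, for the largest decrease of
the loss on a Euclidean sphere, by maximizing over the radius. The proof needs
no dual norms and no formula for a multivariate conjugate. It also gives better
constants, which quadratic losses attain. The theorem as originally printed is
false without two corrections: the upper bound must use the exponent dual to
the convex order, and the lower bound must measure the risk from the infimum of
the loss over all outputs. We prove the corrected theorem for all norms, orders
and relaxation factors, and show by examples that both corrections are needed.
When the two orders agree and the model can interpolate the data, the printed
inequalities follow unchanged.
\end{abstract}

\section{Introduction}\label{sec:intro}

The training objective of a neural network is not convex in the parameters,
but the loss is often well behaved as a function of the network's output. If
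the Jacobian of the output is well conditioned, a small parameter gradient then
implies a small loss, and conversely. The main theorem of Qi, Gong and
Li~\cite[Theorem~1]{QGL} makes this quantitative for losses whose Taylor
remainder lies between two powers of norms, up to additive constants.

Their proof first passes to the convex conjugates of the two norm powers. It
must then identify these conjugates and compare them with the Euclidean norm,
in which the theorem is stated. We use the Euclidean norm from the start. On a
sphere of radius $t$, the linear part of the loss has an explicit extremum and
the remainder lies between two functions of $t$. All that is left is to
maximize over $t$.

\paragraph{Contributions}
\begin{itemize}
\item We prove the upper and lower bounds together, from a maximization in one
variable (Theorem~\ref{thm:main}). No lemma of~\cite{QGL} and no theorem of
convex analysis is used.
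\item The proof improves the constants. For the squared loss with $m$ outputs,
it replaces $1/(2m^2)$ and $m/2$ by the exact value $1/2$.
\item We show that the printed statement cannot be proved as it stands
(Section~\ref{sec:examples}), and give conditions under which it is true
(Corollary~\ref{cor:source} and Proposition~\ref{prop:necessary}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:related} discusses earlier proofs.
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:erm} recalls
the hypothesis and the printed statement. Section~\ref{sec:main} states our
results, Section~\ref{sec:examples} gives the examples, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Gradient Bounds on Suboptimality}

For a smooth and strongly convex function, minimizing both sides of the two
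quadratic Taylor estimates places the suboptimality between two multiples of
the squared gradient norm~\cite[Section~9.1.2]{BV}. The upper estimate is the
Polyak--{\L}ojasiewicz inequality~\cite{Polyak,KNS}. A version for uniformly
convex functions of higher degree appears in~\cite{Nesterov}. Additive errors
in Taylor estimates are familiar from inexact oracles~\cite{DGN}, and taking
extremes over increments of a fixed length is the usual way to define moduli of
convexity and smoothness~\cite{Zalinescu}. Our argument is a direct descendant
of these ideas, and we claim none of them.

\subsection{Tangent Kernels and Interpolation}

Passing from output gradients to parameter gradients through the eigenvalues of
a Jacobian Gram matrix is also standard; see Liu, Zhu and Belkin~\cite{LZB}. We
carry out this step exactly as in~\cite{QGL}. The gap between the minimum of an
average and the average of the minima, which underlies one of our corrections,
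is well known in the analysis of stochastic gradient methods~\cite{KR,LVLL}.

\subsection{Proofs by Conjugate Duality}

The proof in~\cite{QGL} uses a five-part lemma on norm powers (Lemma~1 there):
homogeneity of the conjugate, an Euler identity, a triangle inequality, a
H\"older inequality and a norm equivalence. Lemma~3 there then places the
suboptimality between two conjugates by solving a vector optimality condition
for each side. These arguments treat norm powers as differentiable and strictly
convex, which is not the case for $\|\cdot\|_1^2$ in dimension at least two.

Qi has since given related bounds for Fenchel--Young losses~\cite{Qi26a} and
for Legendre functions of a norm~\cite[Corollary~16]{Qi26b}. The latter paper
is the closest later work we know. Its Section~3 again computes conjugates in
terms of dual norms and places the suboptimality between two conjugates. Our
comparison with these two papers concerns the approach of their main texts, not
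the details of their appendices.

The shortest version of the duality route that we know has three steps before
the Jacobian enters: bound the suboptimality by conjugates, identify each
conjugate as a power of a dual norm, and compare the dual norms with the
Euclidean norm. The single estimate~\eqref{eq:sphere} below and a maximization
in $t$ replace all three.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

\begin{itemize}
\item $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\R^m$, and
$\lmin(A)$, $\lmax(A)$ are the extreme eigenvalues of a symmetric matrix $A$.
\item For differentiable $G:\R^m\to\R$, the Taylor remainder is
\[
T_G(u,h)=G(u+h)-G(u)-\langle\nabla G(u),h\rangle .
\]
\item The conjugate of $G$ is $G^*(w)=\sup_h\{\langle w,h\rangle-G(h)\}$. We
need it only to compare our statements with those of~\cite{QGL}.
\end{itemize}

\subsection{Basic Setting}

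\paragraph{Empirical Risk.}
The model $f_\theta(x)\in\R^m$ is differentiable in $\theta$, and the loss
$\ell(u,y)\in\R$ is differentiable in $u\in\R^m$. For a sample $z=(x,y)$ and a
finite dataset $s$, put
\[
\cL(\theta,z)=\ell(f_\theta(x),y),\qquad
\cL(\theta,s)=\E_Z\,\cL(\theta,Z),\qquad
g_z=\nabla_\theta\cL(\theta,z),
\]
where $\E_Z$ is the average over $s$. A moment $\E_Z\|g_Z\|_2^\rho$ is called a
local gradient norm.

\paragraph{Structural Matrix.}
Let $J_x$ be the matrix whose $m$ columns are the parameter gradients of the
coordinates of $f_\theta(x)$. The structural matrix is $A_x=J_x^\top J_x$. We
write $\lmin(A_s)=\min_{x\in s}\lmin(A_x)$ and
$\lmax(A_s)=\max_{x\in s}\lmax(A_x)$.

\paragraph{Optimal Values.}
We distinguish optimization over parameters from optimization over outputs:
\begin{align*}
\cL_*(z)&=\inf_\theta\cL(\theta,z), &
\ell_*(z)&=\inf_{u\in\R^m}\ell(u,y), &
\Delta(z)&=\cL_*(z)-\ell_*(z),\\
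\cL_*(s)&=\inf_\theta\cL(\theta,s), &
\ell_*(s)&=\E_Z\,\ell_*(Z), &
\Delta(s)&=\cL_*(s)-\ell_*(s).
\end{align*}
Both gaps $\Delta$ are nonnegative. The model \emph{can interpolate} $s$ if
$\Delta(s)=0$. In that case $\Delta(z)=0$ for every $z\in s$, because
$\E_Z\Delta(Z)\le\Delta(s)$.

\section{Empirical Risk under Extended Convexity and Smoothness}\label{sec:erm}

\subsection{The Hypothesis}

Let $\bar\phi$ and $\bar\Phi$ be arbitrary norms on $\R^m$, let $r,R>1$, and
put
\[
\phi=\frac{\bar\phi^{\,r}}{r},\qquad
\Phi=\frac{\bar\Phi^{R}}{R},\qquad
p=\frac{r}{r-1},\qquad P=\frac{R}{R-1}.
\]
Every norm power function of~\cite{QGL} has this form. The numbers $r,R,p,P,m$
are written there as $r_\phi,r_\Phi,r_{\phi^*},r_{\Phi^*},m_f$.

\begin{definition}\label{def:main}
Let $c_\phi,c_\Phi\ge0$. A differentiable function $G:\R^m\to\R$ is
$\cH(\phi,c_\phi)$-convex and $\cH(\Phi,c_\Phi)$-smooth if
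\begin{equation}\label{eq:hyp}
\phi(h)-c_\phi\le T_G(u,h)\le\Phi(h)+c_\Phi
\qquad\text{for all }u,h\in\R^m .
\end{equation}
\end{definition}

Our only hypothesis is that $\ell(\cdot,y)$ satisfies~\eqref{eq:hyp} for every
label $y$. This is Condition~1 of~\cite{QGL}. Their Condition~2, on smoothness
in $\theta$, is not needed.

\begin{remark}\label{rem:reading}
In~\cite{QGL} the middle term of~\eqref{eq:hyp} is written as the
Fenchel--Young loss $d_G(u+h,\nabla G(u))$, where
$d_G(u,w)=G(u)+G^*(w)-\langle u,w\rangle\ge0$. The proofs of Lemmas~2 and~3
there identify it with $T_G(u,h)$, and~\cite{Qi26b} takes $T_G$ as the
definition. We do the same. In general,
\[
d_G(u+h,\nabla G(u))=T_G(u,h)+d_G(u,\nabla G(u)).
\]
The last term vanishes for convex $G$, so the two readings then agree. Under
the literal reading, taking $h=0$ shows that this term lies in $[0,c_\Phi]$.
The literal hypothesis therefore implies~\eqref{eq:hyp} with $c_\phi+c_\Phi$ in
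place of $c_\phi$, and our results apply with that substitution.
Section~\ref{sec:literal} shows that some such change is unavoidable.
\end{remark}

\subsection{The Printed Statement}

Put $\bar\phi^*=(p\,\phi^*)^{1/p}$ and
\[
C_\Phi=\frac1P\Big(m\sum_{i=1}^m\bar\Phi(\mathbf e_i)^2\Big)^{-P/2},\qquad
C_\phi(\rho)=\frac1\rho\Big(\sum_{i=1}^m\bar\phi^*(\mathbf e_i)^2\Big)^{\rho/2}.
\]
Theorem~1 of~\cite{QGL} asserts that, whenever $\lmin(A_s)\ne0$,
\begin{equation}\label{eq:printed}
C_\Phi\frac{\E_Z\|g_Z\|_2^{P}}{\lmax(A_s)^{P/2}}-c_\Phi
\le\cL(\theta,s)-\cL_*(s)\le
C_\phi(P)\frac{\E_Z\|g_Z\|_2^{P}}{\lmin(A_s)^{P/2}}+c_\phi .
\end{equation}
Its individual sample bound is the case $s=\{z\}$. The proof given there treats
$\phi^*$ as homogeneous of degree $P$, and it identifies $\cL_*$ with $\ell_*$.
It thus tacitly assumes $r=R$ and $\Delta(s)=0$. Neither follows from the
hypotheses, and we assume neither in Theorem~\ref{thm:main}.

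\section{Bounds on Empirical Risk}\label{sec:main}

\subsection{The Main Theorem}

Define the positive constants
\[
b=\min_{\|h\|_2=1}\bar\phi(h),\qquad
B=\max_{\|h\|_2=1}\bar\Phi(h),\qquad
K_\phi=\frac{1}{p\,b^{p}},\qquad
K_\Phi=\frac{1}{P B^{P}}.
\]

\begin{theorem}\label{thm:main}
Suppose that $\ell(\cdot,y)$ satisfies~\eqref{eq:hyp} for every label $y$.
Then $\ell_*$ is finite, and the following hold at every $\theta$.
\begin{enumerate}
\item Individual sample bound. If $\lmin(A_x)\ne0$, then
\begin{equation}\label{eq:sample}
K_\Phi\frac{\|g_z\|_2^{P}}{\lmax(A_x)^{P/2}}-c_\Phi
\le\cL(\theta,z)-\ell_*(z)\le
K_\phi\frac{\|g_z\|_2^{p}}{\lmin(A_x)^{p/2}}+c_\phi .
\end{equation}
\item Dataset-wide bound. If $\lmin(A_s)\ne0$, then
\begin{equation}\label{eq:dataset}
K_\Phi\frac{\E_Z\|g_Z\|_2^{P}}{\lmax(A_s)^{P/2}}-c_\Phi
\le\cL(\theta,s)-\ell_*(s)\le
K_\phi\frac{\E_Z\|g_Z\|_2^{p}}{\lmin(A_s)^{p/2}}+c_\phi .
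\end{equation}
\item Constants. We have $K_\Phi\ge m^{P/2}C_\Phi$ and $K_\phi\le C_\phi(p)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Its idea is that moving the output by
a distance $t$ in the best direction gains $t\|\nabla_u\ell\|_2$ to first
order, while the remainder costs between $(bt)^r/r-c_\phi$ and
$(Bt)^R/R+c_\Phi$ in every direction. The excess loss is the best net gain over
all $t$.

\subsection{Recovering the Printed Statement}

\begin{corollary}\label{cor:source}
Assume the hypothesis of Theorem~\ref{thm:main} and $\lmin(A_s)\ne0$. Then
\[
C_\Phi\frac{\E_Z\|g_Z\|_2^{P}}{\lmax(A_s)^{P/2}}-c_\Phi-\Delta(s)
\le\cL(\theta,s)-\cL_*(s)\le
C_\phi(p)\frac{\E_Z\|g_Z\|_2^{p}}{\lmin(A_s)^{p/2}}+c_\phi .
\]
In particular, the upper bound in~\eqref{eq:printed} holds if $r=R$, and the
lower bound holds if $\Delta(s)=0$. This includes the case $s=\{z\}$.
\end{corollary}

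The proof is in Appendix~\ref{app:cor}. Both provisos are sometimes automatic.
If $c_\phi=c_\Phi=0$, then $\phi\le\Phi$ at all scales, which forces $r=R$. If
the model has a free additive output bias, it can produce any output at a
single input, so $\Delta(z)=0$.

For a whole dataset, interpolation is a real restriction. The next result shows
that the printed lower bound itself forces it.

\begin{proposition}\label{prop:necessary}
Assume the hypothesis of Theorem~\ref{thm:main} with $c_\phi=c_\Phi=0$. Let
$\theta_*$ be a minimizer of $\cL(\cdot,s)$ at which $\lmin(A_s)\ne0$. Then the
lower bound in~\eqref{eq:printed} holds at $\theta_*$ if and only if
$\Delta(s)=0$.
\end{proposition}

The proof is in Appendix~\ref{app:necessary}.

\section{Validation on Examples}\label{sec:examples}

\subsection{Sharpness of the Constants}

Let $H$ be symmetric positive definite, $\phi(h)=\Phi(h)=\frac12h^\top Hh$,
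$\ell(u,y)=\phi(u-y)$ and $f_\theta(x)=\theta$. Then $c_\phi=c_\Phi=0$,
$A_x=I$, $b^2=\lmin(H)$ and $B^2=\lmax(H)$. With $w=\theta-y$,
inequality~\eqref{eq:sample} reads
\[
\frac{\|Hw\|_2^2}{2\lmax(H)}\le\frac12w^\top Hw\le
\frac{\|Hw\|_2^2}{2\lmin(H)} .
\]
Each side is an equality at an eigenvector for the corresponding eigenvalue.
For $H=I$ we have $K_\Phi=K_\phi=1/2$, whereas $C_\Phi=1/(2m^2)$ and
$C_\phi(2)=m/2$.

\subsection{Necessity of the Corrections}

In the next three examples $m=1$, $\theta\in\R$,
$\ell(u,y)=\frac12(u-y)^2$, $\phi(h)=h^2/2$ and $c_\phi=0$. Each
$\cL(\cdot,z)$ is a quadratic with second derivative $1$. Hence both conditions
of~\cite{QGL} hold, under either reading in Remark~\ref{rem:reading}.

\begin{enumerate}
\item \textbf{The exponent in the upper bound.}
Take $\Phi(h)=h^4/4$ and $c_\Phi=1/4$, which is allowed because
$h^2/2\le h^4/4+1/4$. Then $P=4/3$ and $C_\phi(P)=3/4$. For
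$f_\theta(x)=\theta$ and one sample with $y=0$, the upper bound
in~\eqref{eq:printed} says $\theta^2/2\le\frac34|\theta|^{4/3}$. At $\theta=8$
this is $32\le12$. Letting $\theta\to\infty$ shows that no other constant would
work.

\item \textbf{The lower bound for one sample.}
Take $\Phi=\phi$ and $c_\Phi=0$, so that $P=2$ and $C_\Phi=1/2$. Let
$f_\theta(x)=\sqrt{1+\theta^2}$ and $y=0$, so that
$\cL(\theta,z)=(1+\theta^2)/2$. At $\theta=1$ we have $g_z=1$ and $A_x=1/2$.
The lower bound in~\eqref{eq:printed} says $1\le1/2$.

\item \textbf{The lower bound for a dataset.}
Keep $\Phi=\phi$ and $c_\Phi=0$. Let $f_\theta(x)=\theta x$ and
$s=\{(1,1),(-1,1)\}$. Each sample can be fitted separately, and
$\cL(\theta,s)=(1+\theta^2)/2$. At the minimizer $\theta=0$, both samples have
$|g_z|=1$ and $A_x=1$. The lower bound in~\eqref{eq:printed} says $1/2\le0$.
\end{enumerate}

In the last two examples $\Delta(s)=1/2$, and Corollary~\ref{cor:source} holds
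with equality.

\subsection{The Literal Fenchel--Young Reading}\label{sec:literal}

Let $F(u)=u^2/2+2\cos u$ and $d=d_F(u+h,F'(u))\ge0$. Since
$F^*(w)\le w^2/2+2$,
\[
\frac{h^2}{4}-8\le\frac{h^2}{2}-2|h|-4\le T_F(u,h)\le d
\le\frac{(h+2\sin u)^2}{2}+4\le h^2+8 .
\]
For the loss $G=12F$ we have $d_G(u+h,G'(u))=12d\ge d$, which therefore lies
between $h^2/4-8$ and $12h^2+96$. With $f_\theta(x)=\theta$ and one sample,
both conditions of~\cite{QGL} hold literally, with $r=R=2$, $c_\phi=8$ and
$\Delta(s)=0$. At $\theta=0$ the gradient vanishes, so the right side
of~\eqref{eq:printed} equals $8$. Yet the excess loss is at least
$G(0)-G(\pi/2)=24-3\pi^2/2>9$. For non-convex losses one must therefore use
Definition~\ref{def:main} or enlarge $c_\phi$.

\section{Conclusion}\label{sec:conclusion}

Once corrected, the risk bounds of Qi, Gong and Li follow from a maximization
in one variable and the chain rule. The argument treats both bounds at once,
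applies to every norm, and yields constants that are attained. The local
gradient norm measures the excess of the risk over $\ell_*(s)$, which is the
optimal training risk exactly when the model can interpolate. We have not
addressed the separate results of~\cite{QGL} on stochastic gradient descent and
network architecture.

\appendix

\section{Appendix for Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $w\ge0$, $k>0$, $\rho>1$ and $\rho'=\rho/(\rho-1)$,
\begin{equation}\label{eq:scalar}
\max_{t\ge0}\Big\{wt-\frac{(kt)^\rho}{\rho}\Big\}
=\frac{(w/k)^{\rho'}}{\rho'},
\end{equation}
since the function is concave and is stationary where $(kt)^{\rho-1}=w/k$.

\emph{The bounds.}
Put $G=\ell(\cdot,y)$, $u=f_\theta(x)$ and $v=\nabla G(u)$, so that
\[
G(u)-G(u+h)=-\langle v,h\rangle-T_G(u,h).
\]
On the sphere $\|h\|_2=t$, the maximum of $-\langle v,h\rangle$ is $t\|v\|_2$.
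On the same sphere $\phi(h)\ge(bt)^r/r$ and $\Phi(h)\le(Bt)^R/R$, by the
definitions of $b$ and $B$. Hence~\eqref{eq:hyp} gives
\begin{equation}\label{eq:sphere}
t\|v\|_2-\frac{(Bt)^R}{R}-c_\Phi
\le\max_{\|h\|_2=t}\big\{G(u)-G(u+h)\big\}
\le t\|v\|_2-\frac{(bt)^r}{r}+c_\phi .
\end{equation}
Take the supremum over $t\ge0$. The spheres cover $\R^m$, so the middle term
becomes $G(u)-\inf G$. By~\eqref{eq:scalar},
\begin{equation}\label{eq:output}
K_\Phi\|v\|_2^{P}-c_\Phi\le\cL(\theta,z)-\ell_*(z)\le K_\phi\|v\|_2^{p}+c_\phi .
\end{equation}
In particular $\ell_*(z)$ is finite. The chain rule gives $g_z=J_xv$, so
$\|g_z\|_2^2=v^\top A_xv$ and
\[
\frac{\|g_z\|_2^2}{\lmax(A_x)}\le\|v\|_2^2\le\frac{\|g_z\|_2^2}{\lmin(A_x)} .
\]
Substituting in~\eqref{eq:output} proves~\eqref{eq:sample}. Replacing
$\lmax(A_x)$ and $\lmin(A_x)$ by $\lmax(A_s)$ and $\lmin(A_s)$ only weakens
\eqref{eq:sample}, and averaging over $s$ then proves~\eqref{eq:dataset}.

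\emph{The constants.}
If $\|h\|_2=1$, the triangle and Cauchy--Schwarz inequalities give
\[
\bar\Phi(h)\le\sum_i|h_i|\,\bar\Phi(\mathbf e_i)
\le\Big(\sum_i\bar\Phi(\mathbf e_i)^2\Big)^{1/2}.
\]
Thus $B^2\le\sum_i\bar\Phi(\mathbf e_i)^2$, which is $K_\Phi\ge m^{P/2}C_\Phi$.
Next choose $h$ with $\|h\|_2=1$ and $\bar\phi(h)=b$. Restricting the supremum
that defines $\phi^*(\mathbf e_i)$ to the points $\pm th$, and
using~\eqref{eq:scalar}, gives $\phi^*(\mathbf e_i)\ge(|h_i|/b)^p/p$. That is,
$\bar\phi^*(\mathbf e_i)\ge|h_i|/b$. Squaring and summing gives
$\sum_i\bar\phi^*(\mathbf e_i)^2\ge b^{-2}$, which is $K_\phi\le C_\phi(p)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}\label{app:cor}

\begin{proof}
Subtract $\Delta(s)$ throughout~\eqref{eq:dataset}, so that the middle term
becomes $\cL(\theta,s)-\cL_*(s)$. Drop the term $-\Delta(s)\le0$ on the right,
and use $K_\Phi\ge C_\Phi$ and $K_\phi\le C_\phi(p)$. If $r=R$, then $p=P$.
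\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

\begin{proof}
If $\Delta(s)=0$, apply Corollary~\ref{cor:source}. Conversely, the middle term
of~\eqref{eq:printed} is zero at $\theta_*$. If the lower bound holds there,
then $g_z=0$ for every $z\in s$. The upper bound in~\eqref{eq:dataset} now
gives $0\le\Delta(s)=\cL(\theta_*,s)-\ell_*(s)\le0$.
\end{proof}

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\toprule
$r$, $R$ & convex order and smooth order\\
$p$, $P$ & their conjugate exponents\\
$b$, $B$ & minimum of $\bar\phi$ and maximum of $\bar\Phi$ on the Euclidean
unit sphere\\
$K_\phi$, $K_\Phi$ & constants of Theorem~\ref{thm:main}\\
$C_\phi(P)$, $C_\Phi$ & constants printed in~\cite{QGL}\\
$g_z$, $A_x$ & per-sample parameter gradient and structural matrix\\
$\cL_*$, $\ell_*$, $\Delta$ & optimum over parameters, optimum over outputs,
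and their difference\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
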